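\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Prob}[1]{\mathbb{P}[#1]}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\env}{\mathrm{env}}
\newcommand{\gap}{\mathrm{gap}}

\title{Stability and Individual Fairness in Matching with\\ Arbitrary Similarity Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching markets assign doctors to hospitals and students to schools. One would like the outcome to be stable, and also to treat similar applicants similarly. \citet{KRY22} showed how to achieve both goals when the similarity metric takes only the values $0$ and $1$. For general metrics, they ruled out a class of proposal algorithms and left the problem open.

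We approach this problem through \emph{uncertainty aware} ranking \citep{SKJ21,DKKS24}: each hospital has a distribution over merit labels for each doctor, and the matching must be stable for labels drawn from these distributions. Our main result is that for \emph{every} metric, if each hospital's predictions are individually fair, then some lottery over matchings is stable in this sense and satisfies preference-informed individual fairness exactly. An exactly fair lottery with a blocking probability of at most $\tau$ can be computed in time polynomial in the input size and $1/\tau$, without knowing the metric. We also prove that two other ways of extending stability to general metrics are incompatible with fairness, whatever algorithm is used. One preserves each hospital's distribution over complete rankings. The other asks that no hospital prefer an individually fair alternative which the doctors concerned would accept.
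\end{abstract}

\section{Introduction}
Centralized clearinghouses allocate residencies and school seats, usually with a variant of the algorithm of \citet{GS62}. We use doctors and hospitals as the running example. A hospital does not know how well a doctor will perform, so its assessment is naturally a distribution over grades such as \{unsuitable, suitable, outstanding\}. Different hospitals look for different skills, and their assessments need not agree.

Suppose that each hospital has been audited and found to give similar doctors similar assessments, in the sense of \citet{DHPRZ12}. We ask the clearinghouse for two properties.

\paragraph{Fairness.} Any envy of one doctor for another doctor's lottery is bounded by the distance between them. This is the \emph{preference-informed individual fairness} (PIIF) of \citet{KKRY20}.

\paragraph{Stability.} No doctor and hospital strictly prefer each other to their assigned partners.

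\medskip
\citet{KRY22} initiated the study of these requirements together. They observed that sampling the hospitals' preferences and running Gale--Shapley can be unfair even when all hospitals are fair. They then gave fair and approximately stable algorithms for \emph{proto-metrics}, in which every distance is $0$ or $1$. Their hospitals rank the resulting clusters deterministically and are indifferent within each cluster.

A proto-metric cannot express that two doctors are nearly, but not exactly, equally qualified. \citet{KRY22} ask whether the restriction to proto-metrics is necessary, and whether weaker fairness assumptions on the hospitals suffice. They prove that no ``local-proposing'' algorithm handles general metrics, and they point out that finding the right definition of stability is part of the problem.

\subsection{Our Contributions}
Our starting point is the analysis of uncertainty aware (UA) rankings by \citet{DKKS24}. A UA ranking draws a label for each individual from their predicted distribution and sorts by label. An individual's rank probabilities are then linear in their own prediction. If the competitors come from a fixed population, the linear map is the same for everyone. \citet{DKKS24} use this fact, which they call \emph{individual interpolation}, to transfer guarantees from a predictor to a ranking.

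We carry this idea to two-sided markets. In Section~\ref{sec:prelim}, we call a lottery over matchings \emph{UA stable} if it can be coupled with labels, each having its predicted distribution, so that no pair ever blocks. For deterministic labels, this is the stability notion that \citet{KRY22} use for proto-metrics and fair hospitals.

Our main result (Theorem~\ref{thm:main} in Section~\ref{sec:main}) is that UA stability and exact PIIF are compatible for every metric. The construction has two ingredients. First, doctors compete against fixed market-clearing cutoffs instead of each other's realized labels. This gives individual interpolation in a market of any size. Second, all labels of one doctor are generated from a single random number. The probability of being admitted somewhere in a set of hospitals is then the \emph{maximum} of the separate probabilities, so small advantages at many hospitals do not add up. The resulting bound on envy is tight. The theorem also covers hospitals that report fair random rankings or deterministic Lipschitz scores. For scores, \emph{every} matching in our lottery is stable up to an additive slack, and the slack is optimal.

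Two impossibility theorems explain the choice of definition. Both show that no suitable allocation exists, so they apply to all algorithms. In Section~\ref{sec:rankings}, we show that stability for complete rankings with the hospitals' own distributions can force constant envy between doctors at distance $O(n^{-1/3})$, where $n$ is the number of doctors. In Section~\ref{sec:utility}, we consider the goal that \citet{KRY22} propose for general metrics: no hospital should prefer a fair alternative to its allocation. For the formulation in Definition~\ref{def:deviation}, no PIIF allocation need meet this goal, even if all distances are inflated by a factor of $o(n)$.

\subsection{Related Work}
\paragraph{Fairness in Matching.} The closest work is \citet{KRY22}. Their hospital-proposing algorithm is exactly PIIF, has a blocking pair with probability at most $\tau$, and runs in time polynomial in $1/\tau$. We obtain the same three guarantees with no restriction on the metric. Fair lotteries under priorities with ties have also been studied by \citet{KU15}, \citet{Han24} and \citet{CS25}. As with proto-metrics, their fairness conditions compare applicants who are exactly tied.

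\paragraph{Uncertainty in Rankings and Matchings.} UA rankings are due to \citet{SKJ21}. \citet{DKKS24} prove that they are Lipschitz in the predictions, and hence preserve individual fairness.\footnote{They call the Lipschitz property ``stability.'' We reserve that word for the absence of blocking pairs.} \citet{DKSK23} apply the sampling viewpoint to matching, but define fairness relative to the stable matching for the sampled merits, and not through a metric. \citet{Afa18} studies a different stability notion for random priorities. \citet{Shen23} consider a single uncertain priority order shared by all items, and eliminate envy towards agents whose rank is stochastically worse. When all hospitals share one random ranking, our rule is essentially their unit-time eating rule. Our envy bound is a quantitative form of their guarantee which allows the hospitals to disagree arbitrarily.

\paragraph{Cutoffs and Composition.} Market-clearing cutoffs, and their computation by repeatedly raising the cutoff of an oversubscribed hospital, come from the literature on continuum markets \citep{ACY15,AL16}. So does the use of one lottery number per applicant to break ties. If all labels are equal, our rule is the probabilistic serial rule of \citet{BM01}. \citet{DI19} showed that individually fair classifiers can become unfair when they compete for an individual, or when their decisions are combined by an OR. Our observation is that cutoffs together with a common quantile overcome both difficulties for PIIF.

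\section{Notation and Preliminaries}\label{sec:prelim}
There are $n$ doctors and $n$ hospitals, and each hospital has one position. Each doctor $i$ has a strict order $\succ_i$ on the hospitals. A \emph{top set} of $i$ is a nonempty initial segment of this order. Similarity of doctors is measured by a pseudometric $d$ with values in $[0,1]$. We write $\dTV$ for total variation distance and $(y)_+=\max\{y,0\}$. A maximum over the empty set is $0$.

\subsection{Predictors}
Labels come from $[L]=\{1,\dots,L\}$, and higher labels are better. The \emph{predictor} $f_h$ of hospital $h$ assigns each doctor $i$ a distribution $f_h(i)$ on $[L]$. For $c\in\{0,\dots,L\}$, let $q_{ih}(c)$ be the probability that a label drawn from $f_h(i)$ exceeds $c$. Extend $q_{ih}$ to $[0,L]$ by linear interpolation. Then $q_{ih}$ is nonincreasing and $1$-Lipschitz, with $q_{ih}(0)=1$ and $q_{ih}(L)=0$. The largest advantage of $j$ over $i$ at any hospital is
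\[
\gap(i,j)=\max_h\ \max_{c\in[0,L]}\ \big(q_{jh}(c)-q_{ih}(c)\big).
\]

\begin{definition}[Fair Predictors]
The predictors are \emph{$d$-fair} if $\gap(i,j)\le d(i,j)$ for all doctors $i,j$.
\end{definition}

The inner maximum is attained at an integer. Thus the usual condition of individual fairness, $\dTV(f_h(i),f_h(j))\le d(i,j)$ for all $h,i,j$, implies $d$-fairness.

In the model of \citet{KRY22}, a hospital reports a distribution over strict rankings of the doctors. We call such a distribution \emph{rank-fair} if, for all $i,j$, the distributions of the ranks of $i$ and $j$ are within total variation distance $d(i,j)$. We call it \emph{swap-fair} if exchanging $i$ and $j$ changes the distribution of the entire ranking by at most $d(i,j)$ in total variation. Swap-fairness implies rank-fairness. Rank-fair rankings yield $d$-fair predictors, by taking $L=n$ and using $n+1-\text{rank}$ as the label.

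\subsection{Matchings and Allocations}
A \emph{matching} $m$ is a bijection from doctors to hospitals. An \emph{allocation} is a doubly stochastic matrix $\pi$. A lottery over matchings \emph{implements} $\pi$ if $\Prob{m(i)=h}=\pi_{ih}$ for all $i,h$. By the Birkhoff--von Neumann theorem, every allocation is implemented by some lottery, which can be found in polynomial time. For a set $S$ of hospitals, let $\pi_i(S)=\sum_{h\in S}\pi_{ih}$. The \emph{envy} of $i$ for $j$ is
\[
\env_\pi(i,j)=\max\{\pi_j(T)-\pi_i(T) : T\text{ is a top set of }i\}.
\]

\subsection{Desiderata of Allocations}
\begin{definition}[PIIF \citep{KKRY20,KRY22}]
An allocation $\pi$ is \emph{PIIF} if for all $i,j$ there is a distribution $p$ on hospitals such that $\dTV(p,\pi_j)\le d(i,j)$, and $\pi_i(T)\ge p(T)$ for every top set $T$ of $i$.
\end{definition}

\begin{proposition}\label{prop:envy}
An allocation $\pi$ is PIIF if and only if $\env_\pi(i,j)\le d(i,j)$ for all $i,j$.
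\end{proposition}
\begin{proof}
If $p$ exists, then $\pi_i(T)\ge p(T)\ge\pi_j(T)-d(i,j)$. Conversely, define $p$ by $p(T)=(\pi_j(T)-d(i,j))_+$ for every proper top set $T$ of $i$. This distribution arises from $\pi_j$ by moving at most $d(i,j)$ mass to the last hospital in $\succ_i$. The bound on envy gives $p(T)\le\pi_i(T)$.
\end{proof}

Given labels $\lambda_{ih}$, a pair $(i,h)$ \emph{blocks} a matching $m$ if $h\succ_i m(i)$ and $\lambda_{ih}>\lambda_{jh}$, where $j=m^{-1}(h)$.

\begin{definition}[UA Stability]\label{def:ua}
A lottery over matchings is \emph{$\tau$-UA stable} if there is a joint distribution of a matching $m$ and labels $(\lambda_{ih})_{i,h}$ such that $m$ follows the lottery, each $\lambda_{ih}$ has distribution $f_h(i)$, and the probability that some pair blocks $m$ is at most $\tau$. It is \emph{UA stable} if this holds with $\tau=0$.
\end{definition}

The predictors specify only the distribution of each separate label, and the definition preserves exactly this information. In contrast to \citet{DKKS24}, we do not require the labels to be independent.

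\section{Predictions and Matchings}
We first relate UA stability to ordinary stability. We then show that the joint distribution of a hospital's labels cannot in general be prescribed. Finally, we introduce the cutoff rule behind the main result.

\subsection{Consequences of UA Stability}
A preference of which a hospital is certain is always respected.

\begin{proposition}\label{prop:sure}
Suppose that every label in the support of $f_h(i)$ exceeds every label in the support of $f_h(j)$. Then no matching $m$ in the support of a UA stable lottery has $m(j)=h$ and $h\succ_i m(i)$.
\end{proposition}
\begin{proof}
We have $\lambda_{ih}>\lambda_{jh}$ almost surely under every coupling, so $(i,h)$ would block such a matching.
\end{proof}

In the proto-metric setting of \citet{KRY22}, give each doctor the deterministic label that encodes the position of their cluster in the hospital's order. These predictors are $d$-fair. There is no coupling to choose, and $\tau$-UA stability is precisely their $\tau$-approximate stability.

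\subsection{Fairness and Stability for Complete Rankings are Incompatible}\label{sec:rankings}
When hospitals report random rankings, one might try to repair Gale--Shapley by correlating the hospitals' samples and choosing carefully among the stable matchings. This cannot work.

\begin{theorem}\label{thm:rankings}
Consider any joint distribution of a matching and one strict ranking per hospital, such that the matching is almost surely stable for the rankings. For arbitrarily large $n$, there are instances with swap-fair reports and the following properties.
\begin{enumerate}
\item All distances are $O(1/\log n)$. If each doctor's rank at each hospital has the reported distribution, then some envy exceeds $1/4$.
\item All distances are $O(n^{-1/3})$. If each hospital's entire ranking has the reported distribution, then some envy exceeds $1/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both instances, all doctors have the same order, with a distinguished top set $T$. Hospitals outside $T$ rank uniformly at random. The doctors form two groups $I$ and $J$, with $|I|=4|T|$. Some $i\in I$ therefore has $\pi_i(T)\le 1/4$. We will show that almost surely, more than half of $J$ is matched into $T$. Then some $j\in J$ has $\pi_j(T)>1/2$, and $\env_\pi(i,j)>1/4$.

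For the first part, let $|J|=2k$, and let $T$ contain one hospital $h_S$ for each $k$-subset $S\subset J$. Hospital $h_S$ puts a uniformly random member of $S$ first, and orders all other doctors uniformly. Exchanging two doctors changes this distribution by at most $1/k$, so we set $d=1/k$ on distinct pairs. Since $n\le 5\cdot 4^k$, this is $O(1/\log n)$. The doctor ranked first by $h_S$ belongs to $S$ almost surely. By stability, this doctor gets $h_S$ or better, and so is matched into $T$. Hence the members of $J$ matched into $T$ meet every $k$-subset of $J$, and there are at least $k+1$ of them.

For the second part, let $p$ be a prime and let $J$ be the plane $\mathbb{F}_p^2$. For each slope $s\in\mathbb{F}_p$, the set $T$ contains $p^2$ hospitals of type $s$, so $n=4p^3+p^2$. A hospital of type $s$ draws one of the $p$ lines of slope $s$ uniformly. It ranks the $p$ points of this line first, in uniform order, followed by all other doctors in uniform order. Given the line, exchanging two doctors does not affect the distribution unless exactly one of them is on the line. We can thus set $d=2/p=O(n^{-1/3})$ on distinct pairs.

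For each slope, some line is drawn by at least $p$ hospitals. Every point of this line is matched into $T$. Indeed, these hospitals cannot all be filled by the other $p-1$ points, so a point matched outside $T$ would block with one of them. Lines of distinct slopes share one point. The $p$ lines therefore cover at least $p+(p-1)+\dots+1>|J|/2$ doctors.
\end{proof}

\subsection{Uncertainty Aware Cutoffs}\label{sec:cutoffs}
Fix a vector of \emph{cutoffs} $\boldsymbol{c}\in[0,L]^n$, one for each hospital. Consider the following experiment for a single doctor $i$. Draw $U_i$ uniformly from $(0,1)$. At each hospital $h$, let $\lambda_{ih}$ be the unique $\ell\in[L]$ with
\begin{equation}\label{eq:label}
q_{ih}(\ell)<U_i\le q_{ih}(\ell-1).
\end{equation}
This label has distribution $f_h(i)$. Hospital $h$ \emph{admits} $i$ if $U_i\le q_{ih}(c_h)$, and the doctor chooses their favorite admitting hospital, if there is one. The probability that $i$ chooses $h$, and the \emph{load} of $h$, are
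\begin{equation}\label{eq:demand}
x_{ih}(\boldsymbol{c})=\Big(q_{ih}(c_h)-\max_{g\succ_i h}q_{ig}(c_g)\Big)_+,
\qquad
Z_h(\boldsymbol{c})=\sum_i x_{ih}(\boldsymbol{c}).
\end{equation}
The next two lemmas hold for all cutoffs, whether or not they clear the market.

\begin{lemma}\label{lem:fair}
For all doctors $i,j$ and every top set $T$ of $i$,
\[
\sum_{h\in T}x_{jh}(\boldsymbol{c})-\sum_{h\in T}x_{ih}(\boldsymbol{c})\le\gap(i,j).
\]
\end{lemma}
\begin{proof}
Doctor $j$ can choose a hospital in $T$ only if one of them admits $j$. This event has probability $\max_{h\in T}q_{jh}(c_h)$. Since $T$ is a top set of $i$, doctor $i$ chooses a hospital in $T$ whenever one of them admits $i$. The left-hand side is thus at most
\[
\max_{h\in T}q_{jh}(c_h)-\max_{h\in T}q_{ih}(c_h)
\le\max_{h\in T}\big(q_{jh}(c_h)-q_{ih}(c_h)\big)\le\gap(i,j).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:separate}
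If $h$ admits $i$, then $\lambda_{ih}\ge\lceil c_h\rceil$. Otherwise, $\lambda_{ih}\le\lceil c_h\rceil$.
\end{lemma}
\begin{proof}
In the first case, \eqref{eq:label} gives $q_{ih}(\lambda_{ih})<U_i\le q_{ih}(c_h)$, so $\lambda_{ih}>c_h$ by monotonicity. In the second case, $q_{ih}(c_h)<U_i\le q_{ih}(\lambda_{ih}-1)$, so $\lambda_{ih}-1<c_h$. Both claims follow because labels are integers.
\end{proof}

\section{Fairness Guarantees for Arbitrary Metrics}\label{sec:main}
It remains to find cutoffs that clear the market, and to assemble the $n$ separate experiments into one lottery over matchings.

\subsection{Existence and Computation}
\begin{theorem}\label{thm:main}
Let the predictors and the doctors' preferences be arbitrary.
\begin{enumerate}
\item There is an allocation $\pi$ with $\env_\pi(i,j)\le\gap(i,j)$ for all $i,j$, such that every lottery implementing $\pi$ is UA stable. Moreover, there are cutoffs $\boldsymbol{c}$ with
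\begin{equation}\label{eq:sandwich}
\pi_{ih}\le q_{ih}(c_h)\le\pi_i(\{g: g\succeq_i h\})\qquad\text{for all }i,h.
\end{equation}
\item For $\tau\in(0,1)$, one can compute with $O(n^5L/\tau)$ arithmetic operations an allocation $\pi$ with $\env_\pi(i,j)\le\gap(i,j)$ for all $i,j$, such that every lottery implementing $\pi$ is $\tau$-UA stable.
\end{enumerate}
In both parts, $\pi$ is PIIF simultaneously for every metric $d$ for which the predictors are $d$-fair.
\end{theorem}
\begin{proof}
The last sentence follows from Proposition~\ref{prop:envy}. We prove the two parts together.

\emph{Finding the cutoffs.} Fix an integer $K\ge1$ and start from $\boldsymbol{c}=\boldsymbol{0}$. While some hospital $h$ has $Z_h(\boldsymbol{c})>1+1/K$, increase its cutoff $c_h$ by $1/(nK)$. A hospital with cutoff $L$ has load $0$, so the cutoffs stay in $[0,L]$. The process therefore stops after at most $n^2KL$ steps.

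Consider a step that raises $c_h$. Each $q_{ih}$ is $1$-Lipschitz, so by \eqref{eq:demand} the load of $h$ falls by at most $1/K$ and remains above $1$. No other load decreases. Hence, throughout the process, every hospital with a positive cutoff has load greater than $1$. The loads sum to at most $n$, so some hospital has cutoff $0$ and always admits everyone. At termination, we thus have
\begin{equation}\label{eq:approx}
\sum_h x_{ih}(\boldsymbol{c})=1\quad\text{for all }i,
\qquad
Z_h(\boldsymbol{c})\le 1+1/K\quad\text{for all }h.
\end{equation}

For the second part, take $K=\lceil n/\tau\rceil$ and $\eta=1/(K+1)$. After tabulating the $q_{ih}$ at the integers, each step takes $O(n^2)$ operations, for a total of $O(n^5L/\tau)$. The cutoffs lie on a fixed grid, so for rational inputs all numbers have polynomial bit length.

For the first part, let $\boldsymbol{c}$ be a limit point of the terminal cutoffs as $K\to\infty$, and take $\eta=0$. The functions in \eqref{eq:demand} are continuous, so \eqref{eq:approx} holds at $\boldsymbol{c}$ with $1$ in place of $1+1/K$.

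\emph{The allocation.} In both parts, $(1-\eta)Z_h(\boldsymbol{c})\le1$ for all $h$, and $\sum_hZ_h(\boldsymbol{c})=n$. Define
\[
w_h=\frac{1-(1-\eta)Z_h(\boldsymbol{c})}{n}\ge0,
\qquad
\pi_{ih}=(1-\eta)\,x_{ih}(\boldsymbol{c})+w_h.
\]
The columns of $\pi$ sum to $1$. Since $\sum_hw_h=\eta$, so do the rows. The term $w_h$ is the same for all doctors, so Lemma~\ref{lem:fair} gives $\env_\pi(i,j)\le(1-\eta)\gap(i,j)\le\gap(i,j)$. When $\eta=0$, we have $\pi_{ih}=x_{ih}(\boldsymbol{c})\le q_{ih}(c_h)$ and $\pi_i(\{g:g\succeq_ih\})=\max_{g\succeq_ih}q_{ig}(c_g)$, which proves \eqref{eq:sandwich}.

\emph{Stability.} For each doctor $i$, define a random triple $(U_i,B_i,H_i)$ as follows. Let $U_i$ be uniform on $(0,1)$, and let $B_i$ be an independent bit that equals $1$ with probability $\eta$. If $B_i=0$, let $H_i$ be the hospital chosen in the experiment of Section~\ref{sec:cutoffs}, which exists almost surely by \eqref{eq:approx}. If $B_i=1$, let $H_i=h$ with probability $w_h/\eta$. Then $\Prob{H_i=h}=\pi_{ih}$.

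Now draw $m$ from any lottery implementing $\pi$. For each $i$, draw $(U_i,B_i)$ from its conditional distribution given $H_i=m(i)$, and define the labels of $i$ by \eqref{eq:label}. Because $m(i)$ has the same distribution as $H_i$, the triple $(U_i,B_i,m(i))$ has the same distribution as the original triple. In particular, each $\lambda_{ih}$ has distribution $f_h(i)$.

By a union bound, all $B_i$ are $0$ with probability at least $1-n\eta$. On this event, almost surely, every doctor is matched to their favorite admitting hospital. Suppose then that $h\succ_im(i)$, and let $j=m^{-1}(h)$. Hospital $h$ admits $j$ and does not admit $i$. By Lemma~\ref{lem:separate},
\[
\lambda_{ih}\le\lceil c_h\rceil\le\lambda_{jh},
\]
so $(i,h)$ does not block. Finally, $n\eta=0$ in the first part and $n\eta\le\tau$ in the second.
\end{proof}

Condition~\eqref{eq:sandwich} states the guarantee without reference to a coupling. Each hospital has one bar for all doctors. A doctor obtains this hospital at most as often as they are predicted to clear the bar, and obtains this hospital or a better one at least that often.

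The bound on envy is tight as $n\to\infty$, and it is essential that a doctor's labels be correlated across hospitals.

\begin{proposition}\label{prop:tight}
For $\delta\in(0,1]$ and $n\ge2$, there is an instance with all gaps at most $\delta$ in which every UA stable lottery has envy at least $\delta-\frac{1}{n-1}$ for some pair. If each doctor's labels must be independent across hospitals, some envy is at least $1-(1-\delta)^k-\frac{k}{n-1}$, for every $k\le n$.
\end{proposition}
\begin{proof}
All doctors have the same order. At every hospital, doctor $j$ has label $2$ with probability $\delta$ and label $1$ otherwise, while everyone else has label $1$. Let $T$ consist of the first $k$ hospitals. Whenever $j$ has label $2$ somewhere in $T$, stability forces $m(j)\in T$. This has probability at least $\delta$ under any coupling, and probability $1-(1-\delta)^k$ under independence. Some $i\ne j$ has $\pi_i(T)\le k/(n-1)$. This proves the second claim, and taking $k=1$ proves the first.
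\end{proof}

\subsection{Rankings and Scores as Special Cases}
For hospitals that report random rankings, the weaker of our two fairness assumptions suffices.

\begin{corollary}
For every metric and all rank-fair reports, there is a PIIF lottery that is UA stable when ranks are used as labels. Under this lottery, each doctor $i$ obtains $h$ or a better hospital with at least the probability that $h$ ranks $i$ first.
\end{corollary}
\begin{proof}
Apply the first part of Theorem~\ref{thm:main}. At each hospital, every label has total probability $1$ over the doctors, so $\sum_iq_{ih}(c)=n-c$. Summing the left inequality of \eqref{eq:sandwich} over $i$ gives $c_h\le n-1$. The right inequality then gives $\pi_i(\{g:g\succeq_ih\})\ge q_{ih}(n-1)$, which is the probability that $h$ ranks $i$ first.
\end{proof}

Here ranks act as grades, and two doctors may receive the same grade in a realization. The first part of Theorem~\ref{thm:rankings} shows that this must be allowed.

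The theorem also applies to hospitals with no uncertainty at all.

\begin{corollary}\label{cor:scores}
Let $W\ge1$ be an integer. Suppose that each hospital has nonnegative integer scores $v_h$ with $|v_h(i)-v_h(j)|\le W\cdot d(i,j)$ whenever $d(i,j)<1$. Then there is a PIIF lottery such that every matching $m$ in its support satisfies
\[
h\succ_im(i)\quad\Longrightarrow\quad v_h(i)<v_h(m^{-1}(h))+W.
\]
For $W\ge2$, the slack $W$ in the conclusion cannot be replaced by $W-1$.
\end{corollary}
\begin{proof}
Let $f_h(i)$ be uniform on $\{v_h(i)+1,\dots,v_h(i)+W\}$. Then
\[
\dTV(f_h(i),f_h(j))=\min\{1,|v_h(i)-v_h(j)|/W\}\le d(i,j).
\]
Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:sure}. For the last claim, take two doctors at distance $(W-1)/W$ who have the same favorite hospital, and whose scores there differ by $W-1$. With slack $W-1$, this hospital must always go to the higher score. The resulting envy is $1$, which exceeds the distance.
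\end{proof}

For a proto-metric and $W=1$, Corollary~\ref{cor:scores} recovers the compatibility of fairness with ordinary stability in the setting of \citet{KRY22}.

\section{Fair Allocations and Hospital Utility}\label{sec:utility}
For general metrics, \citet{KRY22} propose an ex-ante goal: a fair allocation to which no hospital prefers a fair alternative. We now show that this goal can be unattainable when the fairness of an alternative is judged at the deviating hospital.

Let $R_h(i,k)$ be the probability that $h$ ranks $i$ among its first $k$ doctors. For a distribution $\sigma$ on doctors, let $R_h(\sigma,k)=\sum_i\sigma_iR_h(i,k)$. Hospital $h$ \emph{strictly prefers} $\sigma$ to $\sigma'$ if $R_h(\sigma,k)\ge R_h(\sigma',k)$ for all $k$, with strict inequality for some $k$.

\begin{definition}[Fair Deviation]\label{def:deviation}
A \emph{fair deviation} from $\pi$ consists of a hospital $h$, a set $A$ of doctors, and a distribution $\sigma$ supported on $A$, such that:
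\begin{enumerate}
\item $d(i,j)=1$ for all $i\in A$ and $j\notin A$;
\item $|\sigma_i-\sigma_j|\le d(i,j)$ for all doctors $i,j$;
\item $h$ strictly prefers $\sigma$ to its current lottery $(\pi_{ih})_i$;
\item $0<\sigma_i-\pi_{ih}\le\pi_i(\{g:h\succ_ig\})$ for all $i\in A$.
\end{enumerate}
\end{definition}

These deviations are very restricted. The alternative is individually fair, and the hospital may drop only doctors at maximal distance from everyone it keeps. Every doctor in $A$ strictly gains, and can do so by giving up only worse hospitals. The definition is modeled on the weak ex-ante stability of \citet{KRY22}, but the formulation is ours. The next theorem applies to their condition, or to any other, insofar as it forbids these deviations.

The hospitals in our instance use UA rankings: they draw the doctors' labels independently, sort by label, and break ties uniformly. We need one fact about such rankings, which is proved in Appendix~\ref{app:lemma}.

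\begin{lemma}\label{lem:ua}
Consider a UA ranking with labels in $\{1,2\}$. Suppose that doctors $i,z,j$ have label $2$ with probabilities $0$, $\theta/2$ and $\theta$, where $0<\theta\le1/2$. Then for all $1\le k<n$,
\[
R(j,k)>R(z,k)>R(i,k)
\qquad\text{and}\qquad
R(z,k)-R(i,k)\ge\tfrac13\big(R(j,k)-R(i,k)\big).
\]
\end{lemma}

\begin{theorem}\label{thm:exante}
For every integer $b\ge7$, there is an instance with $n=12b$ and swap-fair UA rankings in which every PIIF allocation admits a fair deviation. More strongly, suppose that an allocation has no fair deviation and no envy between doctors at distance $0$. Then it has envy at least $1/5$ between two doctors at distance $1/b$.
\end{theorem}
\begin{proof}
There are three groups $I,Z,J$ of sizes $10b,b,b$. Distances are $0$ within a group, $1/b$ between $I$ and $J$, and $1$ between $Z$ and the other groups. All doctors have the same order. At every hospital, members of $I,Z,J$ have label $2$ with probabilities $0,\frac{1}{4b},\frac{1}{2b}$, and label $1$ otherwise. Exchanging two doctors in a UA ranking amounts to exchanging their label distributions. This changes the distribution of the label vector by at most twice their total variation distance, so the rankings are swap-fair.

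Let $\pi$ be an allocation as in the stronger claim. Two members of a group have the same order and do not envy each other, so they have the same row of $\pi$. Let $T$ consist of the first $b-1$ hospitals. Each member $u$ of a group $G$ then has
\begin{equation}\label{eq:share}
\pi_u(T)\le\frac{b-1}{|G|}\le1-\frac1b.
\end{equation}
Any distribution $\sigma$ that is constant on each group has all entries at most $1/b$, so it satisfies condition~2. By \eqref{eq:share}, it also satisfies the upper bound in condition~4 for every $h\in T$. The sets $I\cup J$ and $Z$ both satisfy condition~1.

Fix $h\in T$. Let $a_I,a_Z,a_J$ be the probabilities with which $h$ is matched to each group, and write $R_G(k)$ for the common value of $R_h(u,k)$ on the group $G$.

Suppose that $a_Z>0$. Take $A=I\cup J$. Let $\sigma$ give total probability $a_I+\gamma a_Z$ to $I$ and $a_J+(1-\gamma)a_Z$ to $J$, spread evenly within the groups. For $0<\gamma<1$, every doctor in $A$ gains probability. The change in $R_h(\cdot,k)$ is
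\[
a_Z\Big(\big(R_J(k)-R_Z(k)\big)-\gamma\big(R_J(k)-R_I(k)\big)\Big).
\]
This is $0$ for $k=n$. By Lemma~\ref{lem:ua}, it is positive for all $k<n$ when $\gamma$ is small enough. We would have a fair deviation, so $a_Z=0$.

Suppose next that $a_J<1/3$. Take $A=Z$, and let $\sigma$ be uniform on $Z$. Every doctor in $A$ gains probability, because $a_Z=0$. The change in $R_h(\cdot,k)$ is
\[
\big(R_Z(k)-R_I(k)\big)-a_J\big(R_J(k)-R_I(k)\big),
\]
which is $0$ for $k=n$ and positive for $k<n$ by Lemma~\ref{lem:ua}. This would again be a fair deviation.

Thus $a_J\ge1/3$ at every $h\in T$. For $i\in I$ and $j\in J$, we conclude with \eqref{eq:share} that
\[
\env_\pi(i,j)\ge\frac{b-1}{3b}-\frac{b-1}{10b}=\frac{7}{30}\cdot\frac{b-1}{b}\ge\frac15.
\]
Since $d(i,j)=1/b<1/5$, the allocation is not PIIF.
\end{proof}

In this instance, each hospital may favor $J$ by a small amount, and these amounts add up over many hospitals. The rule of Theorem~\ref{thm:main} is PIIF on the same instance, because there the advantages combine through a maximum.

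\subsection{Fairness--Stability Tradeoffs for Unfair Predictors}
If the predictors are not $d$-fair, the clearinghouse can choose how much to correct them.

\begin{proposition}
Let $\alpha=\max_{i,j}(\gap(i,j)-d(i,j))$, and let $\beta\in[0,\alpha]$. There is a lottery whose allocation satisfies $\env_\pi(i,j)\le d(i,j)+\beta$ for all $i,j$, and which is UA stable for modified predictors with $|\tilde q_{ih}(c)-q_{ih}(c)|\le(\alpha-\beta)/2$ for all $i,h,c$.
\end{proposition}
\begin{proof}
Let $d'$ equal $d+\beta$ on distinct pairs and $0$ on the diagonal. This is again a pseudometric. Set $\tilde q_{ih}(0)=1$ and $\tilde q_{ih}(L)=0$. For integers $0<c<L$, use the standard Lipschitz envelope
\[
\tilde q_{ih}(c)=\min\Big\{1,\ \frac{\alpha-\beta}{2}+\min_j\big(q_{jh}(c)+d'(i,j)\big)\Big\}.
\]
These values lie in $[0,1]$ and are nonincreasing in $c$, so they define predictors. By the triangle inequality, their gaps are at most $d'$. By the definition of $\alpha$, the inner minimum lies between $q_{ih}(c)-(\alpha-\beta)$ and $q_{ih}(c)$. This gives the bound on $|\tilde q_{ih}-q_{ih}|$ at the integers, and hence everywhere. Now apply Theorem~\ref{thm:main}.
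\end{proof}

\section{Conclusions and Future Work}
When stability refers to labels drawn from the hospitals' predictions, fair hospitals admit a fair and stable outcome for every similarity metric. Fairness can become impossible if one instead preserves the hospitals' complete rankings, or lets each hospital deviate to an individually fair alternative.

Three questions remain. First, we prove that an exactly stable lottery exists, but compute only a $\tau$-stable one. We do not know whether exact cutoffs can be found in polynomial time. Second, the deviations in Theorem~\ref{thm:exante} are fair at one hospital but may violate PIIF for the market as a whole. Does an ex-ante stable allocation always exist if deviations must preserve PIIF? Third, we handle unfair hospitals only by correcting their predictions. This leaves open the question of \citet{KRY22} about ex-ante guarantees for unfair hospitals under proto-metrics.

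\appendix
\section{Proof of the Lemma on Uncertainty Aware Rankings}\label{app:lemma}
\begin{proof}[Proof of Lemma~\ref{lem:ua}]
Fix $k<n$. Let $u,v,w$ be the three doctors $i,z,j$ in any order, and let $\theta_u,\theta_v,\theta_w$ be their probabilities of label $2$. Condition on $u$ having label $2$ and $v$ having label $1$, so that $u$ precedes $v$. For $\ell\in\{1,2\}$, let $P_\ell$ be the probability that $u$ is among the first $k$ doctors and $v$ is not, given in addition that $w$ has label $\ell$. The ranking treats doctors symmetrically and the labels are independent, so $P_1$ and $P_2$ do not depend on which of the three doctors plays which role. Also $P_1>0$, since tie-breaking puts $u$ first and $v$ last with positive probability.

Outcomes in which $u$ and $v$ have equal labels contribute nothing to $R(u,k)-R(v,k)$. The other two outcomes have probabilities $\theta_u(1-\theta_v)$ and $\theta_v(1-\theta_u)$, and contribute with opposite signs. Therefore,
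\[
R(u,k)-R(v,k)=(\theta_u-\theta_v)\big((1-\theta_w)P_1+\theta_wP_2\big).
\]
In particular,
\[
R(j,k)-R(z,k)=\frac\theta2P_1>0,
\qquad
R(z,k)-R(i,k)=\frac\theta2\big((1-\theta)P_1+\theta P_2\big)\ge\frac\theta4P_1>0.
\]
The second difference is at least half of the first. It is thus at least a third of their sum, which is $R(j,k)-R(i,k)$.
\end{proof}

\end{document}
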